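\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Learning of Arbitrary Mixed Unitary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the learning of a mixture of $r$ known unitaries, at finite sample size and with no assumption on the unitaries. The goal is a model that predicts, within total variation distance $\varepsilon$, every adaptive experiment that uses the channel $L$ times. With at most $k$ concatenations, the worst-case sample complexity is
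$\Theta\big(r^2L^2/(\min\{k,L\}\,\varepsilon^2)\big)$.
The upper bound holds in every dimension. In particular, the cost can always be made linear in $L$, whereas tomography in diamond norm gives a quadratic cost. For a single linear function of the weights, we determine the minimax error up to universal constants for each set of unitaries, each sample size and, to within one qubit, each ancilla size. Finally, $\lceil\log_2 r\rceil+1$ ancilla qubits always attain these rates, while $\lceil\log_2 r\rceil-4$ can be worse by an unbounded factor.
\end{abstract}

\tableofcontents

\section{Introduction}

Quantum learning asks how many experiments are needed to characterize a quantum device, and which quantum resources reduce that number. For noise channels the best understood case is Pauli noise, where ancilla qubits give an exponential saving~\cite{CZSJ,CG,KO}. Tu and Jiang~\cite{TJ} proposed to study the more flexible \emph{mixed unitary channel}
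\begin{equation}\label{eq:muc}
    \Lambda_p(\rho)=\sum_{a=1}^r p_a\,U_a\rho U_a^\dagger ,
\end{equation}
with error mitigation as the intended application. The list $U_1,\dots,U_r$, which we call the \emph{dictionary}, is known, and the weights $p$ are unknown.

For non-adaptive protocols with probe dimension $d$ and $k$ concatenations, they proved that mean-square error $\varepsilon^2$ asymptotically requires $\Omega(r/(kd\varepsilon^2))$ samples. They also gave an algorithm for Haar-random dictionaries. They asked for finite-sample rates, for sharper resource trade-offs, and for attainable bounds that explain which channels are easy to learn. These questions matter most for dictionaries that are far from random. Over-rotations and crosstalk, for instance, are described by unitaries that are nearly equal, and no measurement on a single output can tell which of them occurred.

In this work we treat arbitrary dictionaries. A noise model is used to predict circuits in which the noise acts many times. We therefore ask for an estimate $\hat p$ such that no experiment with $L$ uses of the channel distinguishes $\Lambda_{\hat p}$ from $\Lambda_p$ with advantage above $\varepsilon$. The experiment may be adaptive, may use error correction, and may be chosen after $\hat p$ is known.

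The standard route to this guarantee is to learn the channel to diamond distance $\varepsilon/L$. For Kraus rank at least two, diamond-norm tomography has an inverse-square dependence on the accuracy~\cite{MB,CGOYZ}, so this route costs order $L^2$ samples. A cost linear in $L$ is known in two opposite situations. Pauli errors can be sampled directly by Bell measurements~\cite{CZSJ}, so errors in the weights accumulate only statistically. Errors in a unitary channel accumulate coherently, but can be learned at the Heisenberg limit~\cite{HKOT}. A general mixture has both kinds of behavior, in directions that depend on the unknown $p$.

Our main result (Theorems~\ref{th:lower} and~\ref{th:upper}) is that the worst-case sample complexity with at most $k$ concatenations is
\begin{equation}\label{eq:main}
    N=\Theta\!\left(\frac{r^2L^2}{\min\{k,L\}\,\varepsilon^2}\right).
\end{equation}
Thus every mixed unitary channel can be learned at a cost linear in the size of the circuits to be predicted, and concatenation is the resource that makes this possible. The learner needs only one more ancilla qubit than the experiments it predicts. Its output allows any $L$-sample protocol to be simulated classically, so this one learner is optimal for all estimation tasks at once, up to a factor $O(r^2)$ in the number of samples. The upper bound extends to every convex family of channels, including the family of all channels of a given dimension.

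Our second result removes the factor $r^2$ when only one linear function $c\cdot p$ is wanted, such as a weight, a fidelity or an entry of the Pauli transfer matrix. For each dictionary, each $N$ and each number $m$ of ancilla qubits, the minimax error is given by a convex program, up to universal constants and one qubit (Theorem~\ref{th:linear}). The program involves only the norm of the map~\eqref{eq:muc} at \emph{complex} weights.

Our third result concerns the relation between rank and ancilla size. For an $n$-qubit channel, the bound of~\cite{TJ} suggests that $\log_2(r/2^n)$ ancilla qubits are needed. For arbitrary dictionaries the worst-case threshold is $\log_2 r$, up to an additive constant (Theorem~\ref{th:ancilla}). Below it the loss can be unbounded, even when $r\le 2^n$.

The closest earlier work is the following. Mixtures of known states were studied in~\cite{dV}, and~\cite{KLJ} expresses the small-error sample complexity of a fixed protocol through its Fisher information. Zhou and Jiang~\cite{ZJ} found the optimal asymptotic Fisher information of a one-parameter channel. They use a two-dimensional code to reduce it to a qubit dephasing channel, and our basic experiment is a reduction of the same kind. Their theory is local and asymptotic, and does not restrict the ancilla size. Finite-sample lower bounds for channel estimation appear in~\cite{HMNW}. Ancilla size for one channel use is studied in~\cite{Tim,Wat,Nai}, and restricted controls for qubit channels in~\cite{Zhou}. Theorem~\ref{th:linear} is a quantum counterpart of the classical theory of linear functionals on convex models~\cite{DL,JN}, which was applied to fixed quantum measurements in~\cite{Ses}. Here the optimization also runs over all quantum protocols.

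We count channel uses only, and assume that all other operations are perfect. After fixing notation, we introduce a local norm that takes the place of the Fisher information at finite sample size. We then prove the lower bound, give the learning algorithm, and treat linear functions and ancilla size.

\section{Notation}

\begin{itemize}
    \item $n$: number of qubits on which the channel acts, and $d_\Lambda=2^n$.
    \item $m$: number of ancilla qubits. Identity operators on the ancilla are suppressed.
    \item $\Lambda_w(X)=\sum_{a=1}^r w_aU_aXU_a^\dagger$, defined for every $w\in\mathbb{C}^r$.
    \item $\cP$: a known compact convex set of probability vectors that contains $p$. In the examples of Theorems~\ref{th:lower} and~\ref{th:ancilla} it is the whole simplex.
    \item $N$: number of channel uses (samples) of the learner.
    \item $k$: number of concatenations allowed to the learner.
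    \item $L$: number of channel uses in the experiments to be predicted.
    \item $z\cdot w=\sum_a z_aw_a$, without complex conjugation.
    \item $\one$, $e_a$: the all-ones vector and the standard basis vectors.
    \item $\|\cdot\|_{\rm tr}$, $\|\cdot\|_{\rm op}$, $|\cdot|$: trace norm, operator norm and Euclidean norm.
\end{itemize}
We write $\log$ for $\log_2$. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

\section{Main Results}

An \emph{$m$-ancilla protocol} has a register of $n+m$ qubits and an unlimited classical record. The channel acts on the first $n$ qubits. Before, between and after the uses, the protocol applies arbitrary quantum instruments to the register. Each instrument may depend on the record, and its outcome is added to the record. Adaptivity, mid-circuit measurements, resets and error correction are therefore all allowed. Bounds on the number of uses must hold in every run.

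A protocol has \emph{at most $k$ concatenations} if it splits into rounds of at most $k$ uses, with only the classical record passed from one round to the next. The IOMS protocols of~\cite{TJ} are a special case.

\begin{definition}[Prediction distance]
$D_{L,m}(p,q)$ is the supremum, over $m$-ancilla protocols with at most $L$ uses, of the total variation distance between the final records under $\Lambda_p$ and $\Lambda_q$.
\end{definition}

This distance satisfies the triangle inequality, and $D_{1,n}(p,q)=\frac12\|\Lambda_p-\Lambda_q\|_\diamond$.

\subsection{Complex Weights and the Local Norm}

For $w\in\mathbb{C}^r$, define the seminorm
\begin{equation}
    \|w\|_m=\max\big\{\|\Lambda_w(X)\|_{\rm tr}:\ X \text{ an operator on $n+m$ qubits},\ \|X\|_{\rm tr}\le1\big\}.
\end{equation}
The operator $X$ need not be Hermitian. Since $\Lambda_{\bar w}(X)=\Lambda_w(X^\dagger)^\dagger$, we have $\|\bar w\|_m=\|w\|_m$. Channels do not increase the trace norm of any operator, so $\|p\|_m=1$ for $p\in\cP$.

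Let $\cZ_m\subset\mathbb{C}^r$ be the convex hull of the vectors
\begin{equation}\label{eq:z}
    z_a=\Tr\big[W\,U_a|\phi\rangle\langle\psi|U_a^\dagger\big],\qquad a=1,\dots,r,
\end{equation}
where $\psi,\phi$ are unit vectors and $W$ is a unitary on $n+m$ qubits. This set is compact, contains $\one$, and is invariant under multiplication by a phase. The singular value decomposition gives
\begin{equation}\label{eq:dual}
    \|w\|_m=\max_{z\in\cZ_m}\re(z\cdot w)=\max_{z\in\cZ_m}|z\cdot w|.
\end{equation}
In particular, $|z\cdot p|\le1$ for all $z\in\cZ_m$ and $p\in\cP$.

Each element of $\cZ_m$ describes an experiment, a repeated Hadamard test.

\begin{lemma}\label{lm:test}
Let $z\in\cZ_m$ and let $h\ge1$ be an integer. There are two $(m+1)$-ancilla protocols, each with $h$ uses and an outcome in $\{\pm1\}$, whose means are $\re\,(z\cdot p)^h$ and $\im\,(z\cdot p)^h$ for every $p$. We call them the $z$-tests of length $h$.
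\end{lemma}

\begin{proof}
Write $z$ as a finite convex combination of vectors of the form~\eqref{eq:z}. Prepare a control qubit in $|+\rangle$ and repeat the following step $h$ times. Draw $(\psi,\phi,W)$ independently according to the convex weights. Prepare the other $n+m$ qubits in $\psi$ if the control is $0$ and in $\phi$ if it is $1$. Apply $\Lambda_p$, apply $W$ if the control is $1$, and discard these $n+m$ qubits.

A step multiplies the $|1\rangle\langle0|$ entry of the control state by $\Tr[W\Lambda_p(|\phi\rangle\langle\psi|)]$, whose average is $z\cdot p$. The final entry is $\frac12(z\cdot p)^h$. Measuring Pauli $X$ or $Y$ on the control gives the stated means.
\end{proof}

The same seminorm limits all protocols. As in the polynomial method~\cite{BBCMW}, we use the fact that outcome probabilities are polynomials in the weights. We bound these polynomials at complex points.

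\begin{lemma}\label{lm:schwarz}
Let $p,q\in\cP$ and $\rho>0$. If $\|p+s(q-p)\|_m\le B$ for all complex $s$ with $|s|\le\rho$, then
\begin{equation}
    D_{L,m}(p,q)\le B^L/\rho .
\end{equation}
\end{lemma}

\begin{proof}
Since $B\ge1$, we may assume $\rho>1$. Fix a protocol, padded to exactly $L$ uses, and an event $E$ of its final record. Formally replace each use by $\Lambda_{p+s(q-p)}$.

At any time, the state is a family $(X_x)$ of operators on $n+m$ qubits, indexed by the record $x$. The sum $\sum_x\|X_x\|_{\rm tr}$ starts at $1$. An instrument does not increase it, because an instrument together with its outcome register is a channel. A use multiplies it by at most $B$. Hence, at the end, the polynomial
\[
    f(s)=\sum_{x\in E}\Tr X_x-\sum_{x\notin E}\Tr X_x
\]
satisfies $|f(s)|\le B^L$ for $|s|\le\rho$. The Schwarz lemma gives $|f(1)-f(0)|\le2B^L/\rho$, and the left side equals $2|\Pr_q(E)-\Pr_p(E)|$.
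\end{proof}

A $z$-test stays informative for at least about $1/|1-z\cdot p|$ steps, and its signal grows linearly during that time. This suggests the following measure of what $\ell$ uses can resolve near $p$.

\begin{definition}[Local norm]
Fix $m$. For $p\in\cP$ and real $\ell>0$, define the seminorm
\begin{equation}\label{eq:local}
    \|w\|_{p,\ell}=\max_{z\in\cZ_m}\frac{|z\cdot w|}{\ell^{-1}+|1-z\cdot p|},
\end{equation}
and let $\cZ(p,\ell)=\{z\in\cZ_m:\ |1-z\cdot p|\le1/\ell\}$.
\end{definition}

\begin{lemma}\label{lm:props}
Let $p,q\in\cP$.
\begin{enumerate}
    \item[(a)] If $\ell\le\ell'$, then $\|w\|_{p,\ell'}\le(\ell'/\ell)\|w\|_{p,\ell}$.
    \item[(b)] If $\one\cdot w=0$, then $\|w\|_{q,\ell}\le\ell\max_{z\in\cZ(q,\ell)}|z\cdot w|$.
    \item[(c)] If $\|p-q\|_{p,\ell}\le\frac12$, then $\|w\|_{p,\ell}\le\frac32\|w\|_{q,\ell}$ for all $w$, and $|1-z\cdot p|\le3/\ell$ for all $z\in\cZ(q,\ell)$.
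\end{enumerate}
\end{lemma}

\begin{proof}
Write $\nu_p(z)=\ell^{-1}+|1-z\cdot p|$. Part (a) follows by comparing denominators.

For (b), given $z\in\cZ_m$, put $t=1/(\ell\,\nu_q(z))\le1$ and $z'=(1-t)\one+tz\in\cZ_m$. Then $|1-z'\cdot q|=t|1-z\cdot q|\le1/\ell$, and $\ell|z'\cdot w|=|z\cdot w|/\nu_q(z)$.

For (c), we have $|\nu_q(z)-\nu_p(z)|\le|z\cdot(p-q)|\le\frac12\nu_p(z)$. Thus $\nu_q\le\frac32\nu_p$, which gives the first claim. For $z\in\cZ(q,\ell)$ we also get $\nu_p(z)\le2\nu_q(z)\le4/\ell$, which gives the second.
\end{proof}

The next lemma is the reason that a learner who runs only $z$-tests can predict all other experiments.

\begin{lemma}\label{lm:key}
For all $p,q\in\cP$ and all integers $L\ge1$,
\begin{equation}
    D_{L,m}(p,q)\le4\,\|p-q\|_{p,L}.
\end{equation}
\end{lemma}

\begin{proof}
Take any $t>\|p-q\|_{p,L}$ and any complex $s$ with $|s|\le1/(\sqrt2\,t)$. Put $w=p+s(q-p)$. Since $\one\cdot w=1$, we have $\|w\|_m=1+g$ with $g\ge0$. By~\eqref{eq:dual}, there is $z\in\cZ_m$ with $z\cdot w=1+g$, that is,
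\[
    s\,z\cdot(q-p)=g+(1-z\cdot p).
\]
Because $\re(1-z\cdot p)\ge0$, the right side has modulus at least
\[
    \sqrt{g^2+|1-z\cdot p|^2}\ \ge\ \frac{g+|1-z\cdot p|}{\sqrt2}.
\]
By~\eqref{eq:local}, the left side has modulus at most $(L^{-1}+|1-z\cdot p|)/\sqrt2$. Hence $g\le1/L$. Lemma~\ref{lm:schwarz} now gives $D_{L,m}(p,q)\le(1+1/L)^L\sqrt2\,t\le4t$.
\end{proof}

\subsection{Sample Complexity Lower Bound}

In this section we prove the lower bound in~\eqref{eq:main}. We build a hypercube of channels in which distant vertices are separated by ancilla-free experiments with $L$ uses, while adjacent vertices are hard to distinguish. Assouad's argument~\cite{Tsy} then applies.

Let $r\ge2$ and $0<\varepsilon\le1/200$, and set
\begin{equation}
    v=\lfloor r/2\rfloor,\qquad t=L^{-1/2},\qquad \tau=100\,\varepsilon L^{-1/2},\qquad b=2\tau/v .
\end{equation}
We use two dictionaries of commuting unitaries $U_{a,\pm}=A\pm B_a$, where $a=1,\dots,v$:
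\begin{align*}
    \text{(I)}\quad &A=|0\rangle\langle0|\otimes I, &&B_a=|1\rangle\langle1|\otimes Z_a, &&\text{on $1+v$ qubits};\\
    \text{(II)}\quad &A=\cos(t/2)\,I, &&B_a=i\sin(t/2)\,Z_a, &&\text{on $v$ qubits}.
\end{align*}
Here $Z_a$ is Pauli $Z$ on qubit $a$. If $r$ is odd, add the identity with weight zero. For $\theta\in[-1,1]^v$, the weights $p^\theta_{a,\pm}=(1\pm\theta_a)/(2v)$ give the channel
\begin{equation}\label{eq:hard}
    \Lambda^\theta(X)=AXA^\dagger+\frac1v\sum_aB_aXB_a^\dagger+\frac1v\sum_a\theta_a\big(AXB_a^\dagger+B_aXA^\dagger\big).
\end{equation}

\begin{lemma}\label{lm:far}
For either dictionary, if $\theta,\theta'\in\{\pm\tau\}^v$ differ in at least $v/10$ coordinates, then $D_{L,0}(p^\theta,p^{\theta'})>2\varepsilon$.
\end{lemma}

\begin{proof}
Let $x=\theta/\tau$, and let $|x\rangle$ be the basis state with $Z_a|x\rangle=x_a|x\rangle$. For a parameter $\vartheta$, put $\mu=\vartheta\cdot x/v$. Each dictionary has an ancilla-free experiment with $L$ uses of $\Lambda^\vartheta$ whose output lies in $[-1,1]$ and has mean
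\[
    F(\mu)=\im\,(\cos t+i\mu\sin t)^L .
\]
For (I), send in $|+\rangle|x\rangle$ and measure $X$ on the first qubit. The outcome is a sign with mean $\mu$. Repeat $L$ times and output $\sin(tS)$, where $S$ is the sum of the outcomes. For (II), apply the channel $L$ times to $(|x\rangle+|{-x}\rangle)/\sqrt2$. Each use multiplies $|x\rangle\langle-x|$ by $\cos t+i\mu\sin t$. Then measure $i|x\rangle\langle-x|-i|{-x}\rangle\langle x|$.

For $|\mu|\le\tau$, the number $(\cos t+i\mu\sin t)^{L-1}$ has modulus at least $\cos^Lt\ge\frac12$. Its argument is at most $L\tau\tan t\le\frac12\tan1<\pi/4$ in absolute value. Therefore
\[
    F'(\mu)=L\sin t\,\re\,(\cos t+i\mu\sin t)^{L-1}\ge\frac{\sqrt L\,\sin1}{2\sqrt2}\ge\frac{\sqrt L}4 .
\]
We have $\mu=\tau$ under $\theta$ and $\mu\in[-\tau,0.8\tau]$ under $\theta'$. The means differ by at least $\tau\sqrt L/20=5\varepsilon$, so the total variation distance is at least $2.5\varepsilon$.
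\end{proof}

For adjacent vertices we use the standard comparison of isometric extensions (see~\cite{HMNW}).

\begin{lemma}\label{lm:near}
Let $\theta,\theta'\in\{\pm\tau\}^v$ differ in one coordinate. Let $T$ be the total variation distance between the corresponding records of a protocol with $N$ uses, at most $k$ concatenations and any number of ancilla qubits. Then $T^2\le2Nb^2$ for dictionary (I), and $T^2\le4Nkb^2/L$ for dictionary (II).
\end{lemma}

\begin{proof}
Let $a$ be the differing coordinate. Since $2\tau\le1$, the two channels are
\[
    \tfrac12\Lambda^{2(\theta-\theta_ae_a)}+\tfrac12\Lambda^{\pm2\tau e_a}.
\]
By~\eqref{eq:hard}, $\Lambda^{\pm2\tau e_a}$ has Kraus operators $A\pm bB_a$, $\sqrt{1/v-b^2}\,B_a$, and $B_{a'}/\sqrt v$ for $a'\ne a$. So the two channels have Kraus lists that agree except for the operator $(A\pm bB_a)/\sqrt2$. The associated isometries $V_\pm$ satisfy
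\begin{equation}
    I-V_+^\dagger V_-=b\,(A+bB_a)^\dagger B_a,\qquad \|V_+-V_-\|_{\rm op}^2=2b^2\|B_a\|_{\rm op}^2 .
\end{equation}
Let $\beta=\sum_x\sqrt{\Pr_\theta(x)\Pr_{\theta'}(x)}$ be the affinity of the two records. Then $T^2\le2(1-\beta)$. Moreover, $\beta$ is at least the modulus of the overlap of the two final states of the purified protocol.

For (I), $A^\dagger B_a=0$, so $\|I-V_+^\dagger V_-\|_{\rm op}=b^2$. Each use changes the overlap by at most $b^2$, and the other purified operations preserve it. Thus $\beta\ge1-Nb^2$.

For (II), we may assume $1\le k\le N$. Group consecutive rounds into blocks, closing a block as soon as it contains at least $k$ uses. There are at most $\lceil N/k\rceil\le2N/k$ blocks, each with at most $2k$ uses. Conditioned on the earlier record, a block starts in the same state under both hypotheses. Its two purified final states are then at distance at most $2k\|V_+-V_-\|_{\rm op}$. Since $\|V_+-V_-\|_{\rm op}^2\le b^2/(2L)$, the conditional affinity of the block is at least $1-k^2b^2/L$. Summing over the outcomes of the blocks, from the last to the first, gives $\beta\ge1-(2N/k)\,k^2b^2/L$.
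\end{proof}

\begin{theorem}\label{th:lower}
Let $r\ge2$, $L,k\ge1$ and $0<\varepsilon\le1/200$. There is a dictionary of $r$ commuting unitaries with the following property. Suppose that a protocol with at most $k$ concatenations and any number of ancilla qubits outputs, for every $p$, an estimate with $D_{L,0}(p,\hat p)\le\varepsilon$ with probability at least $2/3$. Then its number of uses satisfies
\begin{equation}
    N=\Omega\!\left(\frac{r^2L^2}{\min\{k,L\}\,\varepsilon^2}\right).
\end{equation}
\end{theorem}

\begin{proof}
Use dictionary (I) if $k\ge L$ and (II) otherwise. Draw $\theta$ uniformly from $\{\pm\tau\}^v$, and let $\hat\theta$ be a vertex that minimizes $D_{L,0}(\hat p,p^{\hat\theta})$. When the learner succeeds, $D_{L,0}(p^\theta,p^{\hat\theta})\le2\varepsilon$. By Lemma~\ref{lm:far}, fewer than $v/10$ coordinates of $\hat\theta$ are then wrong. The expected fraction of wrong coordinates is therefore at most $\frac23\cdot\frac1{10}+\frac13=\frac25$.

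Let $T$ be the largest total variation distance between the records at adjacent vertices. Conditioned on the other coordinates, each coordinate is wrong with probability at least $(1-T)/2$. Hence $T\ge1/5$. Lemma~\ref{lm:near} gives $N\ge1/(50b^2)$ for (I) and $N\ge L/(100kb^2)$ for (II). Finally, $b^{-2}=v^2L/(200\varepsilon)^2$.
\end{proof}

\subsection{Learning Arbitrary Mixed Unitary Channels}

We now match this bound for every dictionary. By Lemma~\ref{lm:key}, it is enough to estimate $p$ in its own local norm. That norm depends on the unknown $p$, so we double $\ell$ in stages and use the current estimate to choose the next tests. Doubling schemes are familiar from phase estimation~\cite{Hig,KLY} and unitary tomography~\cite{HKOT}. Here Lemma~\ref{lm:props}(c) ensures that tests chosen for the current estimate are also suitable for the true channel.

Each stage must control infinitely many tests while running only a few. For this we use a known fact from optimal design~\cite{KW}, with the exchange proof used for volumetric spanners~\cite{BMV}.

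\begin{lemma}\label{lm:design}
Every compact set $S\subset\mathbb{C}^r$ with a nonzero element contains points $z^1,\dots,z^{2r}$, not necessarily distinct, such that
\begin{equation}
    |z\cdot w|^2\le\sum_{i=1}^{2r}|z^i\cdot w|^2\qquad\text{for all } z\in S,\ w\in\mathbb{C}^r .
\end{equation}
\end{lemma}

\begin{proof}
Work in the span of $S$, and choose the points to maximize $\det V$, where $V=\sum_iz^i(z^i)^\dagger$. Then $V$ is invertible. Given $z\in S$, put $V'=V+zz^\dagger$. As $x$ runs through the $2r+1$ points $z,z^1,\dots,z^{2r}$, the numbers $x^\dagger V'^{-1}x$ sum to at most $r$. One of them is therefore at most $\frac12$. For that $x$, maximality gives
\[
    \det V\ge\det(V'-xx^\dagger)\ge\tfrac12\det V'=\tfrac12(1+z^\dagger V^{-1}z)\det V .
\]
Thus $z^\dagger V^{-1}z\le1$, which means $zz^\dagger\preceq V$. Evaluate both quadratic forms at $\bar w$.
\end{proof}

\begin{algorithm}[H]
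\caption{One refinement stage}
\label{alg:stage}
\begin{algorithmic}[1]
\Require Current estimate $q\in\cP$, scale $\ell>0$, accuracy $\xi\in(0,1]$, failure probability $\delta$.
\Ensure New estimate $q'\in\cP$.
\State Choose $z^1,\dots,z^{2r}$ by applying Lemma~\ref{lm:design} to $\cZ(q,\ell)$.
\State Set $h=\max\{1,\lfloor\ell/6\rfloor\}$ and $M=\lceil8(72/\xi)^2\ln(5^{4r}/\delta)\rceil$.
\For{$i=1$ \textbf{to} $2r$}
    \State Run each of the two $z^i$-tests of length $h$ a total of $M$ times.
    \State Let $\hat y_i\in\mathbb{C}$ have the two sample means as its real and imaginary parts.
    \State If $h=1$, set $\hat u_i=\hat y_i$. Otherwise project $\hat y_i$ onto the disc $\{|y-1|\le\frac12\}$ and let $\hat u_i$ be the principal $h$-th root of the result.
\EndFor
\State \Return a minimizer $q'\in\cP$ of $\sum_i|z^i\cdot q'-\hat u_i|^2$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:stage}
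If $\|p-q\|_{p,\ell}\le\frac12$, then Algorithm~\ref{alg:stage} returns $q'$ with $\|p-q'\|_{p,\ell}\le\xi$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Put $u_i=z^i\cdot p$ and $y_i=u_i^h$. Suppose first that $h\ge2$. Lemma~\ref{lm:props}(c) gives $|1-u_i|\le3/\ell\le1/(2h)$. Since $|u_i|\le1$, it follows that $|1-y_i|\le\frac12$. Also $h|\arg u_i|\le h\cdot\frac\pi2|1-u_i|\le\pi/4$, so $u_i$ is the principal $h$-th root of $y_i$. On the disc $\{|y-1|\le\frac12\}$ this root is $(2/h)$-Lipschitz, and projecting onto the disc does not increase the distance to $y_i$. Since $h\ge\ell/12$, we obtain
\[
    |\hat u_i-u_i|\le\frac2h|\hat y_i-y_i|\le\frac{24}\ell|\hat y_i-y_i| .
\]
The same inequalities hold when $h=1$.

Now apply Lemma~\ref{lm:props}(c), Lemma~\ref{lm:props}(b) and Lemma~\ref{lm:design}:
\begin{equation}
    \|p-q'\|_{p,\ell}\le\frac32\,\ell\,\Big(\sum_i|z^i\cdot(p-q')|^2\Big)^{1/2}
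    \le3\ell\,|\hat u-u|\le72\,|\hat y-y| .
\end{equation}
The middle inequality holds because $q'$ fits $\hat u$ at least as well as $p$ does.

View $\hat y-y$ as a vector in $\mathbb{R}^{4r}$. Its coordinates are independent centered averages of $M$ signs. By Hoeffding's inequality, its inner product with a fixed unit vector exceeds $x$ with probability at most $e^{-Mx^2/2}$. The unit sphere has a $\frac12$-net with at most $5^{4r}$ points, so
\[
    \Pr\big(|\hat y-y|>x\big)\le5^{4r}e^{-Mx^2/8}.
\]
For $x=\xi/72$ this is at most $\delta$.
\end{proof}

\begin{theorem}\label{th:upper}
For every dictionary of $r$ unitaries, all integers $m\ge0$ and $L,k\ge1$, and all $\varepsilon,\delta\in(0,1]$, there is an $(m+1)$-ancilla protocol with at most $k$ concatenations and
\begin{equation}
    N=O\!\left(\frac{r\,(r+\log(1/\delta))\,L^2}{\min\{k,L\}\,\varepsilon^2}\right)
\end{equation}
uses that, for every $p\in\cP$, outputs $\hat p\in\cP$ with $D_{L,m}(p,\hat p)\le\varepsilon$ with probability at least $1-\delta$.
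\end{theorem}

\begin{proof}
Let $\ell_*=\min\{k,L\}$, and let $J$ be the least integer with $2^{-J}\ell_*\le\frac18$. Set
\[
    \ell_j=2^{j-J}\ell_*,\qquad \delta_j=\tfrac12\,8^{j-J}\delta,\qquad
    \xi_j=\tfrac14\ \ (j<J),\qquad \xi_J=\frac{\varepsilon\ell_*}{4L}.
\]
Start from any $q_0\in\cP$. For $j=1,\dots,J$, obtain $q_j$ by running Algorithm~\ref{alg:stage} on $(q_{j-1},\ell_j,\xi_j,\delta_j)$. Output $\hat p=q_J$.

Since $|z\cdot(p-q_0)|\le2$ for all $z\in\cZ_m$, we have $\|p-q_0\|_{p,\ell_0}\le2\ell_0\le\frac14$. If $\|p-q_{j-1}\|_{p,\ell_{j-1}}\le\frac14$, then $\|p-q_{j-1}\|_{p,\ell_j}\le\frac12$ by Lemma~\ref{lm:props}(a). Lemma~\ref{lm:stage} then gives $\|p-q_j\|_{p,\ell_j}\le\xi_j$, except with conditional probability $\delta_j$. So all stages succeed with probability at least $1-\delta$. In that case, Lemmas~\ref{lm:key} and~\ref{lm:props}(a) give
\[
    D_{L,m}(p,\hat p)\le4\|p-\hat p\|_{p,L}\le\frac{4L}{\ell_*}\,\xi_J=\varepsilon .
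\]

Stage $j$ runs $4rM$ tests of length $h\le\max\{1,\ell_j\}\le k$. As $\ell_j>\frac18$ for $j\ge1$, its number of uses is
\[
    O\Big(r\,\ell_j\,\xi_j^{-2}\big(r+\log(1/\delta)+J-j\big)\Big).
\]
The stages $j<J$ together cost $O(r\ell_*(r+\log(1/\delta)))$, and the last stage costs the amount stated in the theorem.
\end{proof}

Theorems~\ref{th:lower} and~\ref{th:upper} establish~\eqref{eq:main}. The case $L=1$ shows that the worst-case cost of learning in diamond norm is $\Theta(r^2/\varepsilon^2)$. Without concatenation the cost is $\Theta(r^2L^2/\varepsilon^2)$, and with $L$ concatenations it falls to $\Theta(r^2L/\varepsilon^2)$.

The algorithm does not depend on a loss function. We illustrate its universality with the mean-square error used in~\cite{TJ}. Recall the two-point inequality~\cite{Tsy}: if two parameter values give records at total variation distance at most $\frac12$, then at one of them the root-mean-square error is at least a quarter of the distance between the two targets.

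\begin{corollary}\label{cor:mse}
Fix a dictionary. Let $R$ be the infimum of $\sup_{p\in\cP}(\mathbb{E}|\tilde p-p|^2)^{1/2}$ over all $m$-ancilla protocols with $L$ uses. The $O(r^2L)$ samples taken in Theorem~\ref{th:upper} with $k=L$ and $\varepsilon=\delta=1$ yield an estimate whose root-mean-square error is $O(R)$ for every $p\in\cP$.
\end{corollary}

\begin{proof}
Let $S_j=\{x\in\cP:\|x-q_j\|_{x,\ell_j}\le\frac14\}$, so that $S_0=\cP$. For $x\in S_j$, the point $x'=x+2^{j-J-1}(q_j-x)$ satisfies $\|x'-x\|_{x,L}\le\frac18$. Lemma~\ref{lm:key} and the two-point inequality give $|x'-x|\le4R$. Hence $S_j$ has diameter at most $2^{J-j+4}R$.

Output a point of the last nonempty intersection $S_0\cap\dots\cap S_i$, where $i\le J$. Let $j$ be the largest index with $p\in S_0\cap\dots\cap S_j$. The output also lies in $S_j$, so its error is at most $2^{J-j+4}R$. A given value $j<J$ occurs with probability at most $\delta_{j+1}=O(8^{j-J})$. The mean-square error is therefore $O\big(R^2\sum_{j\le J}4^{J-j}8^{j-J}\big)=O(R^2)$.
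\end{proof}

\subsection{Optimal Estimation of Linear Functions}

For a single linear function of the weights, we can find the optimal error of each individual dictionary. For $c\in\mathbb{R}^r$, let $R_m(c,N)$ be the minimax root-mean-square error of estimating $c\cdot p$ over $p\in\cP$, among all $m$-ancilla protocols with $N$ uses. For real $N>0$, define
\begin{equation}\label{eq:omega}
    \omega_m(c,N)=\max\Big\{c\cdot\Delta\ :\ p,\Delta\in\mathbb{R}^r,\ \ p\pm\Delta\in\cP,\ \ \|p+i\Delta\|_m\le1+\frac1N\Big\}.
\end{equation}
This is a convex program whose size does not grow with $N$. To attain it we need robust phase estimation~\cite{Hig,KLY}, in the following form.

\begin{lemma}\label{lm:phase}
There is a universal constant $C_0\ge1$ with the following property. Let $z\in\cZ_m$ and $0<g\le\frac14$, and suppose that $u=z\cdot p$ satisfies $\re u\ge1-g$. Then a fixed list of $z$-tests, with at most $C_0/g$ uses in total, gives an estimate $\hat u$ with $\mathbb{E}|\hat u-u|^2\le(C_0g)^2$.
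\end{lemma}

\begin{proof}
Let $\varphi=\arg u$, and let $J$ be the largest integer with $2^Jg\le\frac12$. For $0\le j\le J$ we have $|u|^{2^j}\ge\frac12$. By Hoeffding's inequality, $O(J-j+1)$ tests of length $2^j$ give an estimate $\vartheta_j$ of $2^j\varphi$ that is accurate to $\pi/6$ on the circle, except with probability $8^{j-J-1}$. The total number of uses is $O(2^J)=O(1/g)$.

Set $\hat\varphi_0=\vartheta_0$. Let $\hat\varphi_j$ be the solution of $2^j\hat\varphi_j\equiv\vartheta_j\pmod{2\pi}$ that is nearest to $\hat\varphi_{j-1}$. The solutions are spaced by $2\pi2^{-j}$, so step $j$ moves the estimate by at most $\pi2^{-j}$.

If $\vartheta_0,\dots,\vartheta_j$ are accurate, then $\hat\varphi_j$ is within $2^{-j}\pi/6$ of $\varphi$. Indeed, some solution is that close to $\varphi$. By induction it is within $2^{-j}\pi/2$ of $\hat\varphi_{j-1}$, so it is the one selected. If $\vartheta_j$ is the first inaccurate estimate, the final error is consequently at most $3\pi2^{-j}$. The mean-square error of $\hat\varphi_J$ on the circle is thus
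\[
    O\Big(4^{-J}+\sum_{j\le J}8^{j-J}4^{-j}\Big)=O(g^2).
\]
Since $1-g\le|u|\le1$, we may take $\hat u=e^{i\hat\varphi_J}$.
\end{proof}

\begin{theorem}\label{th:linear}
There is a universal constant $C$ such that, for every dictionary, every $\cP$ and $c$, and all integers $m\ge0$ and $N\ge1$,
\begin{equation}
    R_m(c,N)\ge\frac1{32}\,\omega_m(c,N),\qquad R_{m+1}(c,N)\le C\,\omega_m(c,N).
\end{equation}
The upper bound is attained by a non-adaptive list of $z$-tests for a single $z\in\cZ_m$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $(p,\Delta)$ attain~\eqref{eq:omega}. The convex function $s\mapsto\|p+s\Delta\|_m$ is at most $1+1/N$ at $s=\pm1$ and $s=\pm i$. It is therefore at most $1+1/N$ on the disc $|s|\le1/\sqrt2$. Lemma~\ref{lm:schwarz} gives
\begin{equation}\label{eq:segment}
    D_{N,m}(p,p+s\Delta)\le\sqrt2\,e\,s\qquad(0<s\le1).
\end{equation}
At $s=\frac18$ this is less than $\frac12$. The two-point inequality gives $R_m(c,N)\ge c\cdot\Delta/32$.

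\emph{Upper bound.} Put $\eta=C_0/N$ and $\omega=\omega_m(c,N/C_0)$. Replacing $\Delta$ by $\Delta/C_0$ and using convexity shows that $\omega\le C_0\,\omega_m(c,N)$.

Let $S=\{(p,\Delta):p\pm\Delta\in\cP\}$, a compact convex set. The norm constraint defining $\omega$ holds strictly at $\Delta=0$, and $\|p+i\Delta\|_m=\|p-i\Delta\|_m$. By Lagrange duality there is $\lambda\ge0$ with
\[
    c\cdot\Delta-\lambda\big(\|p-i\Delta\|_m-1-\eta\big)\le\omega\qquad\text{on } S .
\]
Substitute~\eqref{eq:dual} for the norm. The resulting expression is affine in $(p,\Delta)\in S$ and in $z\in\cZ_m$. By the minimax theorem, one $z\in\cZ_m$ works on all of $S$:
\begin{equation}\label{eq:cert}
    (c-\lambda\im z)\cdot\Delta+\lambda\big(1-\re(z\cdot p)\big)+\lambda\eta\le\omega .
\end{equation}
The last two terms on the left are nonnegative. Every half-difference of two points of $\cP$ occurs as $\Delta$. Hence $(c-\lambda\im z)\cdot p$ varies by at most $2\omega$ on $\cP$, and there is a constant $c_0$ with
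\begin{equation}\label{eq:bias}
    \big|c\cdot p-c_0-\lambda\im(z\cdot p)\big|\le\omega\qquad\text{for all }p\in\cP .
\end{equation}

If $\lambda\le4\omega$, the constant estimate $c_0$ has error at most $5\omega$. Otherwise put $g=\omega/\lambda<\frac14$. Setting $\Delta=0$ in~\eqref{eq:cert} shows that $g\ge\eta$ and that $\re(z\cdot p)\ge1-g$ for all $p\in\cP$. Lemma~\ref{lm:phase} then applies, with at most $C_0/g\le N$ uses. By~\eqref{eq:bias}, the estimate $c_0+\lambda\im\hat u$ has root-mean-square error at most $\omega+\lambda C_0g=(1+C_0)\,\omega$.
\end{proof}

The last two theorems rely on the linearity of the model, and not on unitarity.

\begin{corollary}\label{cor:general}
Theorems~\ref{th:upper} and~\ref{th:linear} hold for every compact convex family of $n$-qubit channels of affine dimension $r-1$. In particular, $O(d_\Lambda^8L/\varepsilon^2)$ uses of an arbitrary channel give, with probability at least $2/3$, a model that predicts all experiments with $L$ uses to within $\varepsilon$.
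\end{corollary}

\begin{proof}
Replace the maps $X\mapsto U_aXU_a^\dagger$ by an affine basis of $r$ channels from the family. Let $\cP$ be the set of affine coordinates of its members. These coordinates may be negative, but the proofs only use that $\cP$ is compact and convex, that $\one\cdot p=1$, and that $\Lambda_p$ is a channel for $p\in\cP$. For the family of all channels, $r\le d_\Lambda^4$. The norm $\|\cdot\|_m$ is the diamond norm for every $m\ge n$, so one learner serves all ancilla sizes.
\end{proof}

\subsection{The Number of Ancilla Qubits}

The ancilla size enters our bounds only through $\|\cdot\|_m$. A theorem of Timoney~\cite{Tim}, in the form of~\cite[Theorem~13]{Wat}, states that if a linear map $\Phi$ has Choi rank $K$, then $\|\Phi\|_\diamond$ equals the induced trace norm of $\Phi\otimes\operatorname{id}_K$. This will show that about $\log r$ ancilla qubits suffice. For the converse, we need a small set of Pauli errors whose products miss exactly one Pauli operator.

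\begin{lemma}\label{lm:set}
Let $n\ge2$ and $Z=Z_1$. There is a set $\cA$ of $3\cdot2^n-4$ Pauli operators, containing $I$, such that the products $PQ$ with $P,Q\in\cA$ are, up to phase, all $n$-qubit Pauli operators except $Z$.
\end{lemma}

\begin{proof}
Identify Pauli operators up to phase with $\mathbb{F}_2^{2n}$, and let $\zeta$ be the label of $Z$. Write $\mathbb{F}_2^{2n}=\langle\zeta\rangle\oplus E\oplus F$ with $\dim E=n$ and $\dim F=n-1$. Fix nonzero vectors $x\in E$ and $y\in F$, and put
\[
    \cA_0=E\cup\big(y+(E\setminus\{0\})\big)\cup(x+F),\qquad \cA_1=F\setminus\{0\},\qquad \cA=\cA_0\cup(\zeta+\cA_1).
\]
Then $|\cA|=2|E|+2|F|-4$. The set $\cA_0+\cA_0$ contains $E+(x+F)=E\oplus F$. The set $\cA_0+\cA_1$ contains $E+(F\setminus\{0\})$ and $E\setminus\{0\}$. It does not contain $0$, because $\cA_0$ and $\cA_1$ are disjoint. Thus $\cA+\cA=\mathbb{F}_2^{2n}\setminus\{\zeta\}$.
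\end{proof}

Let $\mathcal{D}_{n,\alpha}$ be the dictionary consisting of $\cA$ and the two rotations $e^{\pm i\alpha Z}$, where $0<\alpha\le\frac12$. It has $r=3\cdot2^n-2$ elements, so $\lceil\log r\rceil=n+2$. Denote the weights of the rotations by $p_\pm$, and put $c=e_+-e_-$. Let $p^0$ give weight $\frac14$ to each rotation and $1/(2|\cA|)$ to each element of $\cA$.

\begin{lemma}\label{lm:small}
For the dictionary $\mathcal{D}_{n,\alpha}$ and every $t\ge0$, we have $\|p^0+itc\|_{n-2}\le1+16\,r^5t^2\alpha^2$.
\end{lemma}

\begin{proof}
We have $\Lambda_c(X)=i\sin(2\alpha)[Z,X]$. So $\Lambda_{p^0+itc}$ is the average of a channel and the map
\[
    \Phi(X)=\frac1{|\cA|}\sum_{P\in\cA}PXP-b\,[Z,X],\qquad b=2t\sin2\alpha\le4t\alpha .
\]
Fix $\psi,\phi,W$ as in~\eqref{eq:z}, with $n-2$ ancilla qubits, and let $\kappa=\max_{P\in\cA}|WP\phi-P\psi|$. The first term of $\Phi$ contributes at most $1-\kappa^2/(2|\cA|)$ to $\re\Tr[W\Phi(|\phi\rangle\langle\psi|)]$.

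Let $G$ be the partial trace of $|\phi\rangle\langle\phi|-|\psi\rangle\langle\psi|$ over the ancilla. For $P,Q\in\cA$,
\[
    |\Tr(PQG)|=\big|\langle WP\phi|WQ\phi\rangle-\langle P\psi|Q\psi\rangle\big|\le2\kappa .
\]
By Lemma~\ref{lm:set}, $|\Tr(PG)|\le2\kappa$ for every Pauli operator $P\ne Z$. The rank of $G$ is at most $2\cdot2^{n-2}<d_\Lambda$, so $Gx=0$ for some unit vector $x$. Expanding $G$ in the Pauli basis gives $\sum_P\Tr(PG)Px=0$, and hence $|\Tr(ZG)|\le2(d_\Lambda^2-1)\kappa$.

Since $I\in\cA$, we have $|W\phi-\psi|\le\kappa$. Therefore
\[
    \big|\langle\psi|WZ|\phi\rangle-\langle\psi|ZW|\phi\rangle\big|\le|\Tr(ZG)|+2\kappa\le2d_\Lambda^2\kappa .
\]
Altogether,
\[
    \re\Tr[W\Phi(|\phi\rangle\langle\psi|)]\le1-\frac{\kappa^2}{2|\cA|}+2d_\Lambda^2b\kappa\le1+2|\cA|d_\Lambda^4b^2 .
\]
Averaging with the channel and using $|\cA|,d_\Lambda\le r$ proves the claim.
\end{proof}

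\begin{theorem}\label{th:ancilla}
Let $m_*=\min\{n,\lceil\log r\rceil\}$.
\begin{enumerate}
    \item[(a)] For every dictionary, the learner of Theorem~\ref{th:upper} with $m_*+1$ ancilla qubits predicts experiments with any number of ancilla qubits. Moreover, $R_{m_*+1}(c,N)=O(R_m(c,N))$ for all $c$, $N$ and $m$.
    \item[(b)] Let $n\ge2$ and $0<\varepsilon\le1/128$, and let $\alpha$ be sufficiently small. For $\mathcal{D}_{n,\alpha}$, estimating $p_+-p_-$ with root-mean-square error $\varepsilon$ takes $O(1/(\alpha\varepsilon))$ uses with $n$ ancilla qubits. With $n-2=\lceil\log r\rceil-4$ ancilla qubits it requires $\Omega(1/(r^5\alpha^2\varepsilon^2))$ uses.
    \item[(c)] Let $n\ge2$ and let $L$ be sufficiently large. For $\mathcal{D}_{n,1/L}$, a learner with $\lceil\log r\rceil-4$ ancilla qubits that achieves $D_{L,n}(p,\hat p)\le1/100$ with probability at least $2/3$ for every $p$ needs more than $L^2/r^5$ uses.
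\end{enumerate}
\end{theorem}

\begin{proof}
(a) The map $\Lambda_w$ has Choi rank at most $r$. By Timoney's theorem, and because $n$ ancilla qubits always attain the diamond norm, $\|w\|_m=\|\Lambda_w\|_\diamond$ for all $m\ge m_*$. By~\eqref{eq:dual}, $\cZ_m\subseteq\cZ_{m_*}$ for every $m$. So the local norm for $m_*$ dominates the local norm for any $m$, and $\omega_{m_*}\le\omega_m$. The first claim follows from Lemma~\ref{lm:key}, since the learner controls the local norm. The second follows from Theorem~\ref{th:linear}.

(b) Let $\Gamma$ be a maximally entangled state of the last $n-1$ system qubits with $n-1$ ancilla qubits. Put $\psi=|0\rangle\otimes\Gamma$ and $\phi=|1\rangle\otimes\Gamma$. In both states, every system Pauli operator other than $I$ and $Z$ has expectation zero. By Lemma~\ref{lm:set}, the families $(P\psi)_{P\in\cA}$ and $(P\phi)_{P\in\cA}$ are each orthonormal. Choose a unitary $W$ with $WP\phi=P\psi$ for all $P\in\cA$. The resulting $z\in\cZ_{n-1}$ equals $1$ on $\cA$, and $z_\pm=e^{\mp2i\alpha}$. Hence
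\[
    \re(z\cdot p)\ge1-2\alpha^2,\qquad \im(z\cdot p)=-(p_+-p_-)\sin2\alpha .
\]
For $\alpha\le\varepsilon/(2C_0)$, Lemma~\ref{lm:phase} with $g=\alpha\varepsilon/C_0$ gives the upper bound.

For the lower bound, take $t=32\varepsilon\le\frac14$, so that $p^0\pm tc\in\cP$. If $N\le1/(16r^5t^2\alpha^2)$, then Lemma~\ref{lm:small} gives $\omega_{n-2}(c,N)\ge2t$. Theorem~\ref{th:linear} then gives $R_{n-2}(c,N)\ge2\varepsilon$.

(c) Take $\alpha=1/L$, $\Delta=c/4$ and $p^1=p^0+\Delta/16$. If $N\le L^2/r^5$, then $\|p^0+i\Delta\|_{n-2}\le1+1/N$ by Lemma~\ref{lm:small}. The derivation of~\eqref{eq:segment} gives $D_{N,n-2}(p^0,p^1)\le\sqrt2\,e/16<\frac13$.

With $z$ as in (b), $z\cdot p^0=\cos^2\alpha$ and $z\cdot p^1=\cos^2\alpha-\frac i{32}\sin2\alpha$. Their $L$-th powers tend to $1$ and $e^{-i/16}$. Since $\frac12\sin\frac1{16}>\frac1{50}$, Lemma~\ref{lm:test} shows that $D_{L,n}(p^0,p^1)>\frac1{50}$ for large $L$. The sets of acceptable outputs for $p^0$ and $p^1$ are then disjoint. A successful learner would therefore have records at total variation distance at least $\frac13$, a contradiction.
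\end{proof}

For fixed $r$, the gaps in (b) and (c) are unbounded as $\alpha\to0$ and $L\to\infty$. They persist when the rank is smaller than the system dimension. To see this, take $n\ge4$ and add two idle qubits to the system. Its dimension becomes $2^{n+2}>r$, and the idle qubits act as two further ancillas, so the lower bounds apply with $\lceil\log r\rceil-6$ ancilla qubits. Thus the criterion proposed in~\cite{TJ}, that ancillas matter only when the rank exceeds the dimension, does not extend to arbitrary dictionaries.

\section{Conclusions}

We determined the worst-case number of samples needed to predict all experiments on a mixed unitary channel, as a joint function of the rank, the length of the experiments, the number of concatenations and the accuracy. Concatenation reduces the dependence on the length from quadratic to linear. About $\log r$ ancilla qubits always suffice for this, and are sometimes necessary. For linear functions of the weights, one convex program gives the optimal error for each dictionary at each sample size.

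\textit{Practical directions.} A model produced by Theorem~\ref{th:upper} is valid for all circuits with at most $L$ occurrences of the noise, including circuits designed with the help of the model itself. This is the situation in error mitigation. Our protocol assumes a noiseless control qubit and arbitrary controlled operations. It would be useful to find efficient implementations for local dictionaries, and to analyze imperfect controls and misspecified dictionaries.

\textit{Theoretical directions.} The factor $r^2$ in~\eqref{eq:main} is optimal in the worst case, but particular dictionaries are easier. For the mean-square error of the whole weight vector, Corollary~\ref{cor:mse} is optimal for a given dictionary only up to a factor $O(r^2)$ in the number of samples. We leave open a characterization up to constants in that setting. We also do not expect the power of $d_\Lambda$ in Corollary~\ref{cor:general} to be optimal.

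\textit{Outlook.} The local norm gives both a bound on all protocols and a recipe for experiments that approach the bound. Since it needs only a linear model and respects a limit on the ancilla size, it may be useful for other finite-sample problems in quantum learning.

\end{document}
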